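# An $E\sqrt{\ln(1/E)}$ Law for Adaptive Sensing of Gaussian Sources Coupled to Freely Observed Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that pays for each sample is usually analyzed under a sampling schedule fixed in advance. This paper asks what a small sensing budget is worth when the samples may be chosen from the data. The sources are independent, memoryless and Gaussian. Some are observed for free and the others at a cost, and the destination uses a weighted squared error at a fixed rate. With diagonal weights, adaptation gains nothing. Suppose instead that the weights couple a costly source to a component of the free sources that is active under reverse water-filling. Then an energy budget $E\to0$ lowers the distortion by $\Theta(E\sqrt{\ln(1/E)})$, against $O(E)$ for fixed schedules. If every active component receives more than half a bit per sample, the optimal reduction over all adaptive block codes is found in closed form up to $o(E)$. At the remaining rates, the leading constant is determined to within 6.1%. When sensing and transmission share one budget, a single coupled source is always sensed, however large its cost.

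**Index Terms.** Adaptive sensing, sensing energy, Gaussian sources, indirect source coding, rate-distortion theory.

## I. Introduction

A wireless sensor spends energy on acquiring measurements as well as on sending them. Liu, Simeone and Erkip [1] modeled this by charging a constant cost for each sample of a set of parallel Gaussian sources, and studied how much of each source to measure. In that model, and in its extension to functions of correlated sources [2], the samples are selected before anything is observed. For Gaussian sources this restriction looks harmless, because the error covariance left by a set of measurements does not depend on their values. Under a rate constraint, however, a measurement is useful only if it changes the message, and that does depend on the values already seen.

### A. Contributions

We ask how much the first unit of sensing energy is worth to a sensor that may look at its data before deciding what to measure. The answer is that it can be worth infinitely much, and we determine the rate of divergence.

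For example, let the destination estimate $Y+Z$ from one bit per sample, where $Y$ and $Z$ are independent standard Gaussian sources. Let $Y$ be free, and let the sensor read a fraction $E$ of the samples of $Z$. A fixed schedule leaves distortion at least $5/4-E$. We show that the optimal distortion is
$$
\frac54-E\sqrt{\frac3\pi\ln\frac1E}+\frac{\ln 2}{2}\,E+o(E).
$$
Each sample read therefore removes unboundedly more squared error than its own variance.

Proposition 2 gives such an expansion for any number of sources and any weight matrix, under a coupling condition and a rate condition. Without the rate condition, it gives the order of the gain and bounds on its constant that differ by a factor of at most $\sqrt{9/8}$. The converse allows arbitrary adaptation across sources and across time.

We also show that the allocation problem of [1] remains exact under adaptation when the weights are diagonal. In the scalar case with one costly source, a rule that decides from the current free sample alone misses the optimal constant at every rate. Finally, under the same coupling and rate conditions, we find how often one very expensive source is sensed under a joint energy budget.

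### B. Related Work

The closest work is [2], which characterizes the distortion-rate function for a weighted sum of two correlated Gaussian sources with predetermined sampling. The example above is an instance of that problem with the predetermination removed. Rate-distortion functions under a prescribed sampler are studied in [3] for Gaussian processes and in [4] for Gaussian vectors and fields. Boda and Narayan [5] also consider source-dependent samplers. These see the whole current source vector before selecting from it, so they do not save measurements.

Cost-constrained actions at an encoder were studied by Weissman and Permuter [6] and by Zhao, Chia and Weissman [7]. For lossy compression with actions that depend noncausally on a first observation, [7, Theorem 4] gives a two-stage inner bound without a matching converse. Our codes use this two-stage architecture, implemented with the strong functional representation lemma of Li and El Gamal [8]. The contributions here are the test channels, the converse, and the resulting law. The converse uses Talagrand's transportation inequality [9]. One of the test channels uses the second-moment calculation familiar from sparse mixture detection [10], [11]. The question itself is a source coding analogue of capacity per unit cost [12].

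Section II sets up the model. Section III treats separate energy and rate budgets, and Section IV a joint budget. Section V concludes, and the proofs are in the appendices.

## II. Problem Formulation

Rates and information quantities are in nats. The sensor has access to independent zero-mean Gaussian sources, each i.i.d. in time. The distortion is $(x-\hat x)^TW(x-\hat x)$ for a positive semidefinite matrix $W$. The case of diagonal $W$ is the one considered in [1].

Some sources are free. There are $K$ others, with costs $\epsilon_1,\dots,\epsilon_K>0$ per sample. After multiplying the source vector by $W^{1/2}$, the task is to reproduce
$$
T=Y+\sum_{k=1}^K v_kZ_k\in\mathbb R^p \tag{1}
$$
in squared Euclidean error. Here $Y\sim\mathcal N(0,\Lambda)$ is the contribution of the free sources, the $Z_k\sim\mathcal N(0,1)$ are the normalized costly sources, and the $v_k$ are fixed vectors. We assume $\Lambda\ne0$ and choose coordinates in which $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$.

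### A. Separate Sensing/Communication

In a code of block length $n$, the sensor and the destination share a random seed $\Omega$, independent of the sources. The sensor observes $Y^n$ and then reads distinct samples $Z_{k,t}$ one at a time. The choice of the next sample, and the decision to stop, may depend on $\Omega$ and on everything observed so far. The sensor then sends a message $M$, computed from the same data and prefix-free given $\Omega$. The destination forms $U^n$ from $(M,\Omega)$.

The code achieves $(E,R,D)$ if its expected sensing energy is at most $nE$, its expected length is at most $nR$, and $\sum_t\mathbb E|T_t-U_t|^2\le nD$. Let $D(E,R)$ be the least $D$ for which $(E,R,D)$ lies in the closure of the set of achieved triples. This function is nonincreasing and lower semicontinuous, and it is convex by time sharing. A code is *non-adaptive* if the set of samples read depends only on $\Omega$.

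For $R>0$, let $d$ be the reverse water-filling level of $Y$, and let $D_Y$ be its distortion-rate function:
$$
R=\frac12\sum_j\Big(\ln\frac{\lambda_j}{d}\Big)^+,\qquad D_Y(R)=\sum_j\min(\lambda_j,d).
$$
If nothing costly is read, the optimal distortion is
$$
D_0(R)=D_Y(R)+\sum_k|v_k|^2 .
$$
Since $D_Y'(R)=-2d$, the price of one bit in units of distortion is $\alpha=2d\ln2$.

### B. Joint Sensing/Communication

In the joint problem, a budget $B>0$ pays for sensing and for transmission over one complex Gaussian channel. The channel has noise variance $N_0$ and is used $\tau$ times per source sample. Spending $E$ on sensing leaves the rate
$$
R_B(E)=\tau\ln\Big(1+\frac{B-E}{\tau N_0}\Big).
$$
The problem is to minimize $D(E,R_B(E))$ over $0\le E\le B$. A minimizer exists by lower semicontinuity.

**Remark 1.** Model (1) also covers correlated Gaussian sources whose costly components are conditionally independent given the free ones. One takes the $Z_k$ to be the normalized innovations. In particular, it covers every covariance matrix when only one source is costly.

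## III. Separate Sensing and Communication

### A. Fixed Schedules and Diagonal Weights

We begin with two elementary facts for comparison.

**Proposition 1.**

1. *Every non-adaptive code with energy $E$ and rate $R$ has distortion at least $D_0(R)-E\max_k|v_k|^2/\epsilon_k$.*
2. *If $W$ is diagonal, then*
$$
D(E,R)=\min\Big\{D_Y(R_0)+\sum_k|v_k|^2\big(1-\theta_k+\theta_ke^{-2R_k/\theta_k}\big)\Big\}.
$$
*The minimum is over $\theta_k\in[0,1]$ and nonnegative rates with $\sum_k\epsilon_k\theta_k\le E$ and $R_0+\sum_kR_k\le R$. The $k$th bracket is read as $1$ when $\theta_k=0$.*

*Proof.* See Appendix A. ∎

The minimum in part 2 is the allocation problem of [1]. Its solution is therefore optimal among all adaptive codes.

### B. The Coupled Case

Call coordinate $j$ *active* if $\lambda_j\ge d$, and let $\mathcal J$ be the set of active coordinates. For $x\in\mathbb R^p$, write $\bar x$ for its active part and $\tilde x$ for the rest. Let $\bar\Lambda$ be the active block of $\Lambda$.

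Source $k$ is *coupled* at rate $R$ if $\bar v_k\neq0$. For such a source, define
$$
\delta_k=\frac{d\,\bar v_k^T\bar\Lambda^{-1}\bar v_k}{|\bar v_k|^2}\in(0,1].
$$
This is a weighted average of the ratios $d/\lambda_j$ over $\mathcal J$. Hence $\delta_k<1/2$ whenever every active coordinate receives more than half a bit. Define
$$
g_-(\delta)=\max\Big\{1-\delta,\frac{2-\delta}{4}\Big\},\qquad
g_+(\delta)=\begin{cases}1-\delta,&\delta\le1/2,\\ 1/(4\delta),&\delta>1/2,\end{cases}
$$
and
$$
\kappa_k^\pm=4\,|\bar v_k|\sqrt{d\,g_\pm(\delta_k)/\pi}.
$$
For an uncoupled source, set $\kappa_k^\pm=0$. We write $\kappa_k$ when the two constants agree, as they do for $\delta_k\le1/2$. The ratio $g_+/g_-$ is largest at $\delta=2/3$, so $\kappa_k^+\le\sqrt{9/8}\,\kappa_k^-$ always.

**Proposition 2.** *Fix $R>0$, and assume that at least one costly source is coupled at rate $R$. Let $E\to0$ and $L=\ln(1/E)$.*

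1. *The optimal reduction in distortion satisfies*
$$
E\max_k\frac{\kappa_k^-\sqrt L-\alpha}{\epsilon_k}-o(E)\;\le\; D_0(R)-D(E,R)\;\le\; E\sqrt L\,\max_k\frac{\kappa_k^+}{\epsilon_k}+O(E). \tag{2}
$$
2. *If $\delta_k<1/2$ for every coupled source, then*
$$
D(E,R)=D_0(R)-E\max_k\frac{\kappa_k\sqrt L-\alpha}{\epsilon_k}+o(E). \tag{3}
$$

*Proof.* The upper bounds on the reduction are proved in Appendix B, and the lower bound in Appendix C. ∎

**Corollary 1.** *Let $T=Y+vZ$ be scalar, with $\mathrm{Var}\,Y=\lambda$, $v\ne0$ and unit sensing cost. If $R$ exceeds half a bit and $\delta=e^{-2R}$, then*
$$
D(E,R)=\lambda\delta+v^2-4|v|\sqrt{\frac{\lambda\delta(1-\delta)}{\pi}}\;E\sqrt{\ln\frac1E}+2\lambda\delta(\ln2)E+o(E).
$$

The code behind Corollary 1 is simple to describe. Take the usual Gaussian reproduction $U$ of $Y$, and send its magnitudes before its signs. At a few times, $|U|$ is of order $\sqrt L$ although $Y$ is almost zero. At those times both signs describe $Y$ almost equally well. The sensor reads $Z$ there and, up to a vanishing bias, lets the sign of $Z$ choose the sign of $U$.

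The joint law of $(Y,U)$ is unchanged, while each reading lowers the squared error by about $2|vU|\,\mathbb E|Z|$. Each reading also costs one extra bit, which accounts for $\alpha$ in (3). The converse shows that neither term can be improved.

For a scalar target, all coupled sources have the same $\delta_k$. Under (3), the first energy is then best spent on a source with the largest $|v_k|/\epsilon_k$, that is, the largest *standard deviation* per unit cost.

**Remark 2.** Some rate condition is necessary in part 2. For $\delta>2/3$ we have $g_-(\delta)>1-\delta$. The formula of Corollary 1 therefore fails below $\frac12\log_2\frac32\approx0.29$ bit, where a different code does better.

The code above begins compressing before it has finished sensing. The next result shows what is lost by deciding from the current free sample alone.

**Proposition 3.** *Consider the model of Corollary 1 at any rate $R>0$. Suppose that $Z_t$ is read exactly when $Y_t$ lies in a fixed Borel set, which may depend on $E$. Whatever block compression follows, the distortion is at least*
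$$
D_0(R)-2|v|\delta\sqrt{\lambda/\pi}\;E\sqrt{\ln(1/E)}-O(E).
$$

*Proof.* See Appendix D. ∎

This constant is strictly below $\kappa^-$ at every positive rate. Above half a bit, it is smaller than the optimal constant by the factor $2\sqrt{e^{2R}-1}$.

**Remark 3.** Adaptation can help even if no source is free. Consider a fixed schedule with energy $E>0$ that time-shares between separately coded segments. Suppose that, in a segment of positive length and rate, an unread source is coupled to the sources being read. Shorten all segments by the factor $1-t$ and idle in the remaining time. This adds $O(t)$ distortion and releases energy $tE$. By Proposition 2, spending that energy within the segment gains an amount of order $t\sqrt{\ln(1/t)}$. The schedule is thus strictly suboptimal.

## IV. Joint Sensing and Communication

Let there be one costly source, of cost $\epsilon$. Evaluate $d,\alpha,\delta,\kappa$ at $R=R_B(0)$, and let
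$$
\beta=\frac{2d}{N_0+B/\tau}
$$
be the price of transmit energy in units of distortion. Let $E^*$ be any optimal sensing energy, and put $\theta^*=E^*/\epsilon$.

**Proposition 4.** *Assume that the costly source is coupled at rate $R_B(0)$. Then $\theta^*>0$ for every finite $\epsilon$. If also $\delta<1/2$, then, as $\epsilon\to\infty$ with all other parameters fixed,*
$$
\sqrt{\ln(1/\theta^*)}=\frac{\alpha+\beta\epsilon}{\kappa}+o(1).
$$

*Proof.* The proof uses the bounds of Appendices B and C, which are uniform in the rate. See Appendix E. ∎

With a fixed schedule, Proposition 1 shows that sensing cannot pay once $\beta\epsilon>|v|^2$. With adaptation there is no such threshold. The source is read until its value per sample, $\kappa\sqrt{\ln(1/\theta)}$, falls to the price of the sensing energy plus one bit.

## V. Conclusions

We studied the value of a small sensing budget for Gaussian sources under a rate constraint. For diagonal weights, fixed schedules are optimal. When a costly source is coupled to an active component of the free sources, the gain has order $E\sqrt{\ln(1/E)}$. A fixed schedule then needs more energy than an adaptive sensor, by a factor that is unbounded as the desired gain tends to zero.

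We obtained both leading terms when all coupled sources have $\delta_k<1/2$, and the leading constant also at $\delta_k=1/2$ and $\delta_k=1$. For $1/2<\delta_k<1$ we have only the bounds (2). The exact constant in that range remains open.

## Appendix A: Proof of Proposition 1

### A. A Single-Letter Bound

Take a code with energy at most $E$, rate $R'$ and finite distortion. Let $A_{k,t}$ indicate that $Z_{k,t}$ is read. Let $(Y,Z_k,A_k,U)$ be the variables at an independent, uniformly random time. Put
$$
\theta_k=\Pr(A_k=1),\qquad I_k=I(Z_k;Y,U\mid A_k=1),
$$
with $I_k=0$ if $\theta_k=0$. Then $\sum_k\epsilon_k\theta_k\le E$.

**Lemma 1.** *The variable $Z_k$ is independent of $(Y,A_k)$, and $\mathbb E[(1-A_k)Z_kU]=0$. Moreover,*
$$
R'\ge I(Y;U)+\sum_k\theta_kI_k .
$$

*Proof.* Run the sensor a second time with $Z_{k,t}$ replaced by $0$. The two runs agree until that sample is requested. Hence $A_{k,t}$ and $(1-A_{k,t})U_t$ are functions of variables independent of $Z_{k,t}$. This proves the first two claims.

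Let $O_i$ be the $i$th value read, with $O_i=0$ after stopping. Let $\mathcal H_i=(\Omega,Y^n,O^{i-1})$. The chain rule gives
$$
nR'\ge H(M\mid\Omega)\ge I(Y^n;M\mid\Omega)+\sum_{i=1}^{nK}I(O_i;M\mid\mathcal H_i).
$$
The first term is at least $\sum_tI(Y_t;U_t)\ge nI(Y;U)$.

Let $F_{ikt}$ be the event that the $i$th sample read is $Z_{k,t}$. It is determined by $\mathcal H_i$. Given this event, $Z_{k,t}$ is standard normal and independent of $\mathcal H_i$. Therefore
$$
I(O_i;M\mid\mathcal H_i)=\sum_{k,t}\Pr(F_{ikt})\,I(Z_{k,t};M,\mathcal H_i\mid F_{ikt})\ge\sum_{k,t}\Pr(F_{ikt})\,I(Z_{k,t};Y_t,U_t\mid F_{ikt}).
$$
Now $\sum_{i,t}\Pr(F_{ikt})=n\theta_k$, and mutual information is convex in the channel for a fixed input law. The sum over $i$ is thus at least $n\sum_k\theta_kI_k$. ∎

### B. Completing the Proof

For part 1, condition on the seed and on all costly samples. Then $U_t-\sum_kA_{k,t}v_kZ_{k,t}$ is a reproduction of $Y_t$ computed from $M$. Its average squared error is at least $D_Y(R)$. The unread samples are orthogonal to this error and add $\sum_k(1-\theta_k)|v_k|^2$. The bound follows.

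For part 2, the vectors $v_k$ are orthogonal to each other and to the range of $\Lambda$. The error in that range is at least $D_Y(I(Y;U))$. By Lemma 1, the error along $v_k$ contributes at least $(1-\theta_k)|v_k|^2$ on $\{A_k=0\}$. By the Gaussian distortion-rate function, it contributes at least $\theta_k|v_k|^2e^{-2I_k}$ on $\{A_k=1\}$. Setting $R_0=I(Y;U)$ and $R_k=\theta_kI_k$ proves the converse. Fixed schedules with separate Gaussian codes achieve the bound. ∎

## Appendix B: Converse Part of Proposition 2

### A. Overview of the Proof

Keep $R$ and $d$ fixed, and define the net gain at rate $R'$ by
$$
G(E,R')=D_0(R)-D(E,R')-2d(R'-R). \tag{4}
$$
We prove the upper bounds of Proposition 2 for $G(E,R')$, uniformly in $R'\ge0$. It suffices to treat individual codes with error terms that are uniform over codes, since such bounds pass to the closure.

A code with a good net gain must describe $Y$ almost optimally. This forces $\langle v_k,U\rangle$, after subtraction of a linear function of $Y$, to have nearly Gaussian tails down to probability $E$. These tails limit its correlation with $Z_k$. Approaching that limit requires conveying the sign of $Z_k$, which costs one bit.

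From here on, $c$ and $C$ denote positive constants depending only on $R$ and the model. Let $\Xi$ be a standard normal variable independent of everything else. We use two standard inequalities.

- The Donsker–Varadhan inequality: $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$.
- Talagrand's inequality [9]: $W_2^2(\mu,\gamma)\le2d\,\mathrm{KL}(\mu\|\gamma)$, where $\gamma$ is Gaussian with covariance $dI$ and $W_2$ is the quadratic Wasserstein distance.

### B. Stability of Reverse Water-Filling

Use the notation of Appendix A, and define
$$
\Delta=\mathbb E|Y-U|^2-D_Y(R)+2d\,(I(Y;U)-R),\qquad
\Gamma_k=2\,\mathbb E[A_kZ_k\langle v_k,U\rangle]-2d\,\theta_kI_k .
$$
Expanding $\mathbb E|T-U|^2$ and applying Lemma 1 shows that the net gain of the code is at most
$$
\sum_k\Gamma_k-\Delta. \tag{5}
$$

Let $P$ be the law of $(\bar Y,U)$. Let $Q$ be the law with the same marginal for $U$ under which $\bar Y=\bar U+N$, with $N\sim\mathcal N(0,dI)$ independent of $U$.

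**Lemma 2.** *We have*
$$
\Delta\ge2d\,\mathrm{KL}(P\|Q)+\sum_{j\notin\mathcal J}\Big(1-\frac{\lambda_j}{d}\Big)\mathbb EU_j^2 .
$$
*In particular, $\mathbb E|\tilde U|^2\le C\Delta$. If $f\in L^2(P)$ is $a$-Lipschitz in $\bar y$ for each $u$, its $L^2$ norms under $P$ and $Q$ satisfy*
$$
\big|\,\|f\|_P-\|f\|_Q\big|\le a\sqrt\Delta . \tag{6}
$$

*Proof.* Since $\bar Y$ and $\tilde Y$ are independent, $I(Y;U)\ge I(\bar Y;U)+I(\tilde Y;U)$. Expanding the Gaussian density gives
$$
2d\,\mathrm{KL}(P\|Q)=\mathbb E|\bar Y-\bar U|^2-|\mathcal J|d+2d\,(I(\bar Y;U)-R).
$$
Under the product of the laws of $\tilde Y$ and $U$, the exponential of
$$
\frac{\langle\tilde y,\tilde u\rangle}{d}-\sum_{j\notin\mathcal J}\frac{\lambda_ju_j^2}{2d^2}
$$
has mean $1$. The Donsker–Varadhan inequality therefore gives
$$
\mathbb E|\tilde Y-\tilde U|^2-\sum_{j\notin\mathcal J}\lambda_j+2d\,I(\tilde Y;U)\ge\sum_{j\notin\mathcal J}\Big(1-\frac{\lambda_j}{d}\Big)\mathbb EU_j^2 .
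$$
Adding the active and inactive parts proves the first claim.

Given $U=u$, the two conditional $L^2$ norms of $f$ differ by at most $a$ times the $W_2$ distance between the conditional laws. Talagrand's inequality and the triangle inequality in $L^2(P_U)$ now give (6). ∎

### C. The Leading Term

Let $\ell=\sqrt{2L}$. Then
$$
\mathbb E\big[((|\Xi|-\ell)^+)^2\big]\le E,\qquad \Pr(|\Xi|>\ell)\le E/\ell .
$$
Fix a coupled source and drop its index. Put $s=\min\{1,1/(2\delta)\}$ and $b=sd\,\bar\Lambda^{-1}\bar v$. Define
$$
\xi=\langle b,\bar Y\rangle,\quad w=\langle\bar v,\bar U-\bar Y\rangle,\quad S_1=\xi+w,\quad S_2=\langle\tilde v,\tilde U\rangle,\quad S=S_1+S_2 .
$$
The difference $\langle v,U\rangle-S$ is linear in $Y$. By Lemma 1,
$$
\mathbb E[AZ\langle v,U\rangle]=\mathbb E[AZS].
$$
Define also
$$
\sigma^2=d|\bar v|^2s^2\delta,\qquad \rho^2=d|\bar v|^2(1-2s\delta)\ge0,\qquad h^2=\sigma^2+\rho^2=d|\bar v|^2g_+(\delta).
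$$
The proof rests on two identities in law.

- Under $P$, we have $\xi\sim\mathcal N(0,\sigma^2)$, and so $\xi+\rho\Xi\sim\mathcal N(0,h^2)$.
- Under $Q$, the variables $S_1$ and $\xi+\rho\Xi$ have the same law. Indeed, given $U$, both $S_1$ and $\xi$ are Gaussian with mean $\langle b,\bar U\rangle$. Their variances differ by $d|b-\bar v|^2-d|b|^2=\rho^2$.

The function $f_0(x)=\|(|x+\rho\Xi|-h\ell)^+\|_2$ is 1-Lipschitz. Applying (6) twice gives
$$
\|(|S_1|-h\ell)^+\|_P\le\|f_0(\xi)\|_Q+C\sqrt\Delta\le\|f_0(\xi)\|_P+C\sqrt\Delta\le h\sqrt E+C\sqrt\Delta .
$$
Since $\|S_2\|_P\le C\sqrt\Delta$, it follows that
$$
\|(|S|-h\ell)^+\|_P\le C\sqrt{E+\Delta}. \tag{7}
$$

We have $\mathbb E[AZ^2]=\theta$ and $2h\ell\,\mathbb E|Z|=\kappa^+\sqrt L$. Using $|S|\le h\ell+(|S|-h\ell)^+$ and Cauchy–Schwarz, we obtain
$$
\Gamma_k\le\theta_k\kappa_k^+\sqrt L+C\sqrt{\theta_k(E+\Delta)}. \tag{8}
$$
This also holds for an uncoupled source, for which $\langle v_k,U\rangle=\langle\tilde v_k,\tilde U\rangle$. By (5), the net gain is at most
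$$
E\sqrt L\,\max_k\frac{\kappa_k^+}{\epsilon_k}+C\sqrt{E(E+\Delta)}-\Delta. \tag{9}
$$
The supremum of the last two terms over $\Delta\ge0$ is $O(E)$. This proves the upper bound in (2).

### D. The Second Term

Assume now that every coupled source has $\delta_k<1/2$. Choose $C_0$ so that $\Delta>C_0E$ makes the last two terms of (9) sum to at most $-\alpha E/\min_k\epsilon_k$. For such codes, (9) already gives the bound required by (3).

We may therefore assume $\Delta\le C_0E$. All estimates below are uniform over these codes. Fix a coupled source as before.

**Lemma 3.** *For each fixed $\eta>0$, we have $P(|S|>h\ell+\eta)=o(E)$.*

*Proof.* Since $\delta<1/2$, we have $\rho>0$ and $\sigma<h$. Put $\mu=(\sigma+h)/2$ and $\mu'=(h-\mu)/2$. We show that four events have $Q$-probability $o(E)$.

(a) The event $|\xi|>\mu\ell$. By (6), $\|(|\xi|-\sigma\ell)^+\|_Q\le C\sqrt E$. Chebyshev's inequality gives probability $O(E/\ell^2)$.

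(b) The event $|S_1|>h\ell$. Let
$$
f(x)=\Pr(|x+\rho\Xi|>h\ell)\,\mathbf 1\{|x|\le\mu\ell\}.
$$
Then $\sup f\to0$ and $\mathbb E_Pf(\xi)\le E/\ell$. For densities $p,q$ of $P,Q$, we have $q\le2p+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$. Hence
$$
\mathbb E_Qf(\xi)\le2\,\mathbb E_Pf(\xi)+2(\sup f)\,\mathrm{KL}(P\|Q)=o(E).
$$
The claim follows from (a) and the second identity in law.

(c) The event $|S_2|>\mu'\ell$. Its probability is $O(E/\ell^2)$, because $\mathbb ES_2^2=O(E)$ under both laws.

(d) The event that both $|S_2|>\eta$ and $|w|>\mu'\ell$. Under $Q$, the variable $w$ has law $\mathcal N(0,d|\bar v|^2)$ and is independent of $S_2$. The probability is thus $O(E/\eta^2)\cdot o(1)$.

Outside these events, $|S|\le h\ell+\eta$. This is clear if $|S_2|\le\eta$. Otherwise
$$
|S|\le|\xi|+|w|+|S_2|\le(\mu+2\mu')\ell=h\ell .
$$
So the event $F=\{|S|>h\ell+\eta\}$ has $Q(F)=o(E)$. For any fixed $t>0$, the Donsker–Varadhan inequality gives
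$$
tP(F)\le\mathrm{KL}(P\|Q)+e^tQ(F)\le CE+o(E).
$$
Since $t$ is arbitrary, $P(F)=o(E)$. ∎

Let $m=h\ell+\eta$, and let $S'$ be $S$ clipped to $[-m,m]$. Two applications of Cauchy–Schwarz, together with (7) and Lemma 3, give
$$
\mathbb E\big[A|Z|\,|S-S'|\big]\le\big(3\theta\,P(|S|>m)\big)^{1/4}\,C\sqrt E=o(E). \tag{10}
$$

For $|x|\le m$, the quantity $zx-m|z|$ is nonpositive. It is at most $-m|z|$ on a half-line of values of $z$. Therefore, uniformly in such $x$,
$$
\mathbb E\,e^{(Zx-m|Z|)/d}\le\tfrac12+\tfrac12\,\mathbb E\,e^{-m|Z|/d}=\tfrac12+o(1).
$$
Apply the Donsker–Varadhan inequality to the law of $(Z,S')$ given $A=1$ and the product of its marginals. Since $S'$ is a function of $(Y,U)$, we get
$$
\mathbb E[ZS'\mid A=1]\le m\,\mathbb E|Z|+d\,\big(I_k-\ln2+o(1)\big).
$$
Combining this with (10) gives $\Gamma_k\le\theta_k(\kappa_k\sqrt L-\alpha)+C\eta E+o(E)$. As $\eta$ is arbitrary,
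$$
\Gamma_k\le\theta_k(\kappa_k\sqrt L-\alpha)+o(E).
$$

For an uncoupled source, (8) gives $\Gamma_k\le C\sqrt{\theta_kE}\le\theta_kL^{1/4}+o(E)$. The maximum in (3) has order $\sqrt L$, so every source satisfies
$$
\Gamma_k\le\epsilon_k\theta_k\max_i\frac{\kappa_i\sqrt L-\alpha}{\epsilon_i}+o(E).
$$
Summing in (5) and using $\Delta\ge0$ completes the converse. ∎

## Appendix C: Achievability Part of Proposition 2

### A. Overview of the Proof

We prove that the lower bound in (2) holds for $G(E,R')$, uniformly over $|R'-R|\le E^{2/3}$. For small $E$, the maximum in that bound is attained by a coupled source. Fix this source and drop its index. Put $\theta=E/\epsilon$ and, in this appendix, $\ell=\sqrt{2\ln(1/\theta)}$.

We first show how a measurement can decide a nearly fair binary choice in a test channel for $Y$. We then give two test channels in which this choice moves the reproduction by an amount of order $\ell$. Finally, we correct the rate by time sharing.

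### B. Deciding a Sign by a Measurement

**Lemma 4.** *Let $(Y,V,\chi)$ be jointly distributed, with $\chi\in\{-1,1\}$ and $I(Y;V)<\infty$. Let $U=u_0(V)+\chi u_1(V)$, with both terms square integrable. Suppose that an event $F$, determined by $(Y,V)$, has probability at least $\theta$, and that on $F$*
$$
\big|\Pr(\chi=1\mid Y,V)-\tfrac12\big|\le\gamma\le\tfrac14,\qquad\langle v,u_1(V)\rangle\ge m\ge0 .
$$
*Then*
$$
D\big(\epsilon\theta,\;I(Y;V,\chi)+\theta\ln2\big)\le\mathbb E|Y-U|^2+\sum_k|v_k|^2-2\theta m\,\mathbb E|Z|\,(1-C\gamma^2).
$$

*Proof.* The law of $Y$ has no atoms, so we may shrink $F$ to have probability exactly $\theta$. Let $Z$ be independent of $(Y,V)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

On $F$, put $z_0=\Phi^{-1}(\Pr(\chi=1\mid Y,V))$ and generate $\chi=\mathrm{sgn}(Z+z_0)$. Off $F$, generate $\chi$ from its given conditional law, independently of $Z$. This preserves the law of $(Y,V,\chi)$. Moreover, $\mathbb E[Z\chi\mid Y,V]$ vanishes off $F$, and on $F$ it equals
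$$
2\phi(z_0)\ge\mathbb E|Z|\,(1-C\gamma^2).
$$
Expanding $\mathbb E|T-U|^2$ gives the stated distortion.

To build the code, we use the conditional strong functional representation lemma [8, Theorem 1 and (2)]. It states that if $I=I(X;X'\mid X'')<\infty$, then $X'$ can be generated from $(X,X'')$ and an independent seed so that
$$
H(X'\mid X'',\text{seed})\le I+\ln(1+I)+O(1).
$$
The sensor first generates $V^n$ from $Y^n$ in this way and sends it. It then reads $Z_t$ at the times when $(Y_t,V_t)\in F$. Using a second seed, it generates $\chi^n$ from its observations and $V^n$, and sends $\chi^n$ conditionally on $V^n$.

The resulting variables are i.i.d. with the law constructed above. Up to $O(n^{-1}\ln n)$, the rate is
$$
I(Y;V)+I(Y,\mathbf 1_FZ;\chi\mid V)=I(Y;V,\chi)+I(\mathbf 1_FZ;\chi\mid Y,V).
$$
The last term is at most $\theta\ln2$. ∎

### C. Two Test Channels

**Lemma 5.** *Let $g$ be either $1-\delta$ or $(2-\delta)/4$, with $g>0$. As $\theta\to0$, the hypotheses of Lemma 4 can be met with $\gamma=O(1/\ell)$, with $m=|\bar v|\sqrt{dg}\;\ell-o(1)$, and with*
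$$
\Delta_0:=\mathbb E|Y-U|^2-D_Y(R)+2d\,(I(Y;V,\chi)-R)=O(\theta/\ell^4).
$$

*Proof.* Both channels ignore $\tilde Y$ and set $\tilde U=0$. Let $\Sigma=\bar\Lambda-dI$ and $N\sim\mathcal N(0,dI)$.

*Case $g=1-\delta$.* Use the optimal Gaussian channel $\bar Y=\bar U+N$, with $\bar U\sim\mathcal N(0,\Sigma)$ independent of $N$. Put
$$
b=d\,\bar\Lambda^{-1}\bar v,\qquad h^2=\bar v^T\Sigma b=d|\bar v|^2(1-\delta),\qquad r^2=b^T\Sigma b .
$$
Since $h>0$, we have $r>0$. Define
$$
\zeta=\langle b,\bar U\rangle/r,\qquad a=\Sigma b/r,\qquad U^\perp=\bar U-\zeta a .
$$
Then $\zeta$ is standard normal and independent of $U^\perp$. Using $(dI+\Sigma)b=d\bar v$, we find
$$
\langle\bar v,a\rangle=\frac{h^2}{r},\qquad 1+\frac{|a|^2}{d}=\frac{h^2}{r^2}. \tag{11}
$$

Take $V=(|\zeta|,U^\perp)$ and $\chi=\mathrm{sgn}\,\zeta$, so that $u_0=U^\perp$ and $u_1=|\zeta|a$. Then $\Delta_0=0$. With $Y'=\langle a,\bar Y-U^\perp\rangle$, the log-odds of $\chi$ given $(Y,V)$ equal $2|\zeta|Y'/d$. Set
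$$
z=\frac rh\sqrt{\ell^2-8\ln\ell},\qquad F=\{z\le|\zeta|\le z+\ell^{-1},\ |Y'|\le\ell^{-2}\}.
$$
On $F$, the log-odds are $O(1/\ell)$ and $\langle v,u_1\rangle\ge zh^2/r=h\ell-o(1)$.

Since $Y'=\zeta|a|^2+\langle a,N\rangle$, the density of $(\zeta,Y')$ at $(x,y)$ is a constant times
$$
\exp\Big(-\frac{x^2}{2}-\frac{(y-x|a|^2)^2}{2d|a|^2}\Big).
$$
By (11), this is at least $c\exp(-z^2h^2/(2r^2))=c\theta\ell^4$ on the two rectangles defining $F$. Their area has order $\ell^{-3}$. Hence $\Pr(F)\ge c\theta\ell\ge\theta$ for small $\theta$.

*Case $g=(2-\delta)/4$.* We add two rarely used points $\pm a$ to the Gaussian reproduction law. Let
$$
\Psi=(2\bar\Lambda-dI)^{-1}+\frac1dI,\qquad\text{so that}\qquad\Psi^{-1}=d\Big(I-\frac d2\bar\Lambda^{-1}\Big).
$$
Now let $a$ be the positive multiple of $\Psi^{-1}\bar v$ with $a^T\Psi a=\ell^2/2-10\ln\ell$. Then $|a|$ has order $\ell$, and
$$
\langle\bar v,a\rangle=\sqrt{\bar v^T\Psi^{-1}\bar v}\,\sqrt{a^T\Psi a}=|\bar v|\sqrt{dg}\;\ell-o(1).
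$$

Let $\psi(y,u)$ be the ratio of the $\mathcal N(u,dI)$ density to the $\mathcal N(0,\bar\Lambda)$ density at $y$. With $\nu=\mathcal N(0,\Sigma)$, we have $\int\psi(y,u)\,\nu(du)=1$. Define
$$
\omega=\ell^{-2}\sqrt\theta\,\exp\big(-\tfrac12a^T(2\bar\Lambda-dI)^{-1}a\big),\qquad x(y)=\omega\,[\psi(y,a)+\psi(y,-a)].
$$
A Gaussian integral gives $\mathbb E\,\psi(\bar Y,\pm a)^2=C\exp(a^T(2\bar\Lambda-dI)^{-1}a)$. Consequently,
$$
\mathbb E\,x(\bar Y)=2\omega,\qquad \mathbb E\,x(\bar Y)^2=O(\theta/\ell^4).
$$

Given $\bar Y=y$, the channel acts as follows.

- With probability $\omega\psi(y,\pm a)/(1+x(y))$, it outputs a special symbol $V=*$, the sign $\chi=\pm1$, and $\bar U=\pm a$.
- Otherwise it draws $\bar U$ from $\psi(y,u)\,\nu(du)$ and outputs $V=\bar U$ and $\chi=1$.

Thus $(u_0,u_1)=(0,a)$ in the first branch, and $(u_0,u_1)=(V,0)$ in the second.

Consider the probability measure that equals $\nu/(1+2\omega)$ on the second branch and gives mass $\omega/(1+2\omega)$ to each of $(*,\pm1)$. Relative to it, the conditional law of $(V,\chi)$ has density $(1+2\omega)\psi(y,\bar U)/(1+x(y))$. Hence
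$$
\begin{aligned}
I(Y;V,\chi)&\le\mathbb E\ln\psi(\bar Y,\bar U)+\ln(1+2\omega)-\mathbb E\ln(1+x(\bar Y))\\
&\le\mathbb E\ln\psi(\bar Y,\bar U)+\tfrac12\,\mathbb E\,x(\bar Y)^2 .
\end{aligned}
$$
Also $2d\,\mathbb E\ln\psi(\bar Y,\bar U)=2dR+|\mathcal J|d-\mathbb E|\bar Y-\bar U|^2$. It follows that $\Delta_0\le d\,\mathbb E\,x(\bar Y)^2=O(\theta/\ell^4)$.

Take $F=\{V=*,\ |\langle a,\bar Y\rangle|\le1/\ell\}$. On $F$, the log-odds of $\chi$ are $2\langle a,\bar Y\rangle/d=O(1/\ell)$. Using $x/(1+x)\ge x-x^2$, we get
$$
\Pr(F)\ge2\omega\Pr\big(\big||a|^2+\langle a,N\rangle\big|\le1/\ell\big)-\mathbb E\,x(\bar Y)^2 .
$$
The first term is at least
$$
c\,\omega\ell^{-2}e^{-|a|^2/(2d)}=c\,\ell^{-4}\sqrt\theta\,e^{-a^T\Psi a/2}=c\,\theta\ell .
$$
Thus $\Pr(F)\ge\theta$ for small $\theta$. ∎

### D. Correcting the Rate

Apply Lemmas 4 and 5 with $g=g_-(\delta)$, and let $R_1=I(Y;V,\chi)+\theta\ln2$. Since $\sqrt{\ln(1/\theta)}=\sqrt L+o(1)$,
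$$
G(E,R_1)\ge2\theta m\,\mathbb E|Z|\,(1-C\gamma^2)-\Delta_0-\alpha\theta=\theta(\kappa^-\sqrt L-\alpha)-o(\theta). \tag{12}
$$

Let $\varphi(x)=D_Y(R+x)-D_Y(R)+2dx$. The function $D_Y$ is continuously differentiable. Except at finitely many rates, its second derivative is four times the water level divided by the number of active coordinates. So $\varphi$ is convex, and $cx^2\le\varphi(x)\le Cx^2$ near $0$.

By the definition of $D_Y$, we have $\Delta_0\ge\varphi(I(Y;V,\chi)-R)$. Hence $|R_1-R|=O(\sqrt\theta/\ell^2)$.

Given $|R'-R|\le E^{2/3}$, put $t=\ell^{-2}$ and define $R_2$ by $R'=(1-t)R_1+tR_2$. Then $|R_2-R|=O(\sqrt\theta)$, so
$$
G(0,R_2)\ge-\varphi(R_2-R)\ge-C\theta .
$$
The function $G$ is concave and nondecreasing in $E$. Using (12), we conclude that
$$
G(E,R')\ge(1-t)\,G(E,R_1)+t\,G(0,R_2)\ge\theta(\kappa^-\sqrt L-\alpha)-o(\theta).\qquad∎
$$

## Appendix D: Proof of Proposition 3

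Let $\theta=\Pr(A=1)\le E$ and $T'=Y+AvZ$. The sequence $T'_t$ is i.i.d. and independent of the seed. By Lemma 1, the distortion equals $\mathbb E(T'-U)^2+(1-\theta)v^2$.

Let $p$ and $q$ be the densities of $Y$ and $T'$, and let $\mathsf h$ denote differential entropy. Since $\mathbb ET'^2\ge\lambda$, we have $\mathsf h(Y)-\mathsf h(T')\le\mathrm{KL}(q\|p)$. The Shannon lower bound gives
$$
\mathbb E(T'-U)^2\ge d\,e^{-2(\mathsf h(Y)-\mathsf h(T'))}\ge d-2d\,\mathrm{KL}(q\|p). \tag{13}
$$

Let $r$ be the subprobability density of $T'$ on $\{A=1\}$. Then $q\le p+r$, $\int r=\theta$ and $r\le CE$. In particular, $r(y)/p(y)\le C\exp(y^2/(2\lambda)-L)$. Therefore
$$
\mathrm{KL}(q\|p)\le\int(p+r)\ln\Big(1+\frac rp\Big)\le CE+\mathbb E\Big[A\Big(\frac{(Y+vZ)^2}{2\lambda}-L\Big)^+\Big].
$$
The last expectation is at most
$$
\mathbb E\Big(\frac{Y^2}{2\lambda}-L\Big)^++\frac{|v|}{\lambda\sqrt{2\pi}}\,\mathbb E[A|Y|]+\frac{\theta v^2}{2\lambda}.
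$$
The first and third terms are $O(E)$. For the second,
$$
\mathbb E[A|Y|]\le E\sqrt{2\lambda L}+\mathbb E\big(|Y|-\sqrt{2\lambda L}\big)^+=E\sqrt{2\lambda L}+O(E).
$$
Thus $\mathrm{KL}(q\|p)\le|v|E\sqrt{L/(\pi\lambda)}+O(E)$. Substituting in (13) with $d=\lambda\delta$ proves the claim. ∎

## Appendix E: Proof of Proposition 4

Let $R=R_B(0)$. Let $G$ be the function (4) for a source of unit cost, so that its first argument is $\theta=E/\epsilon$. Relative to $D_0(R)$, the reduction in distortion is
$$
J(\theta)=G\big(\theta,R_B(\epsilon\theta)\big)-2d\,\big(R-R_B(\epsilon\theta)\big).
$$
By concavity of $R_B$, the subtracted term is at least $\beta\epsilon\theta$. By Taylor's theorem, it is at most $\beta\epsilon\theta+O(\epsilon^2\theta^2)$.

The upper bound in (2) implies $D(0,R)=D_0(R)$, so $J(0)=0$. For fixed $\epsilon$, Appendix C gives $J(\theta)/\theta\to\infty$ as $\theta\to0$. Hence $\theta^*>0$.

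Now assume $\delta<1/2$ and let $\epsilon\to\infty$. Write $\theta=e^{-x^2}$ and $x_0=(\alpha+\beta\epsilon)/\kappa$. Every feasible $\theta$ is at most $B/\epsilon$, which tends to $0$. Appendix B therefore gives, uniformly in $\theta$,
$$
J(\theta)\le\kappa e^{-x^2}\big(x-x_0+o(1)\big). \tag{14}
$$

Fix $\eta>0$ and consider $x=x_0+\eta$. Here $\epsilon\theta=o(\theta^{2/3})$ and $\epsilon^2\theta\to0$, so Appendix C applies. For large $\epsilon$, it yields
$$
J(\theta^*)\ge\tfrac12\kappa\eta\,e^{-(x_0+\eta)^2}. \tag{15}
$$

Let $x_*=\sqrt{\ln(1/\theta^*)}$. Since $J(\theta^*)>0$, (14) gives $x_*\ge x_0-o(1)$. Together, (14) and (15) also give
$$
x_*e^{-x_*^2}\ge\tfrac12\eta\,e^{-(x_0+\eta)^2}.
$$
As $x_0\to\infty$, this forces $x_*\le x_0+2\eta$ for all large $\epsilon$. Since $\eta$ is arbitrary, $x_*=x_0+o(1)$. ∎
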